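# Pointwise Learning Theory Estimates via a Maximal Inequality for Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether least square regularization in a reproducing kernel Hilbert space converges to the regression function at almost every point, for every distribution. We prove that it does for all Sobolev kernels of order $s<5/2$, which include $e^{-|x-t|}$ in dimensions two and three. Only a second moment of the output is assumed. The main estimate is an $L^2$ maximal inequality for the regularization path, with a constant independent of the marginal distribution. The tool is a pathwise Doob inequality for vectors, stable under perturbation of the path. For Sobolev kernels of any order, convergence holds on the absolutely continuous part of the marginal. An application to binary classification is given.

*AMS classification*: 68T05, 62G08, 42B25.

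*Key words and phrases*: Learning theory, Regularization scheme, Sobolev kernel, Pointwise consistency, Maximal inequality.

## 1. Introduction

One thought guides this paper:

*A learned function is used at one input at a time, so its error should be understood at one input at a time.*

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $X\times\mathbb R$ with $\int y^2d\rho<\infty$. Write $\rho_X$ for its marginal, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $f_\rho(x)=\int y\,d\rho(y|x)$ for the **regression function**. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of the first $m$ terms of an infinite sequence of independent draws from $\rho$. Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)$.

**Learning Scheme.**
$$f_{\mathbf z,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

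With $K_x=K(x,\cdot)$ and $L_Kf=\int f(x)K_x\,d\rho_X(x)$, the data-free version of (1.1) is
$$f_\lambda=A_\lambda f_\rho,\qquad A_\lambda:=(L_K+\lambda I)^{-1}L_K .$$

Smale and Zhou [14] bound $f_{\mathbf z,\lambda}-f_\rho$ in $\mathcal H_K$, hence at every point, and apply this to classification. That route needs $f_\rho\in\mathcal H_K$. For other regression functions their estimates are in $L^2_{\rho_X}$. They close by recommending the kernel $e^{-|x-t|}$. This suggests a question.

*With such a kernel, and no condition on $f_\rho$ or $\rho_X$, does $f_{\mathbf z,\lambda}(x)$ tend to $f_\rho(x)$ for almost every $x$?*

For local averaging rules, such as nearest neighbors, results of this type are classical; see [6] and [9, Chap. 25]. Their proofs rest on the positivity of the weights. Positivity also handles $A_\lambda$ when $\|\cdot\|_K^2$ is a Dirichlet form, through the maximal theorem for Markov semigroups [15]. Among Sobolev spaces of continuous functions this covers only orders $s\le1$, and so only $n=1$.

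Beyond that case, the distribution-free results we know for (1.1) concern the risk [4]. Pointwise and uniform estimates assume a source condition [14], [8], a regular design [7], [10], or special eigenfunctions [11]. Our goal is to remove all of these assumptions.

## 2. Main Results on Pointwise Convergence

**Definition 1.** We call $K$ a **Sobolev kernel of order** $s>n/2$ if $\mathcal H_K$ is the space of restrictions of $H^s(\mathbb R^n)$ to $X$, with a norm equivalent to the quotient norm.

No regularity of $X$ is required. The kernel $e^{-|x-t|}$ has order $(n+1)/2$.

**Theorem 1.** *Let $K$ be a Sobolev kernel of order $s<5/2$. There is a constant $C_K$ such that, for every probability measure $\rho_X$ on $X$ and every $f\in L^2_{\rho_X}$,*
$$\Big\|\sup_{\lambda>0}|A_\lambda f|\Big\|_\rho\le C_K\|f\|_\rho .$$

The proof occupies Sections 3–5. It follows that the $L^2$ error at one value of $\lambda$ controls the pointwise error at all smaller values.

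**Corollary 1.** *For $K$ as in Theorem 1 and every $\lambda>0$,*
$$\Big\|\sup_{0<\mu\le\lambda}|f_\mu-f_\rho|\Big\|_\rho\le(1+C_K)\|f_\lambda-f_\rho\|_\rho .\tag{2.1}$$
*In particular, $f_\lambda\to f_\rho$ at $\rho_X$-almost every point as $\lambda\to0$.*

Indeed, $I-A_\mu=\{I-(1-\mu/\lambda)A_\mu\}(I-A_\lambda)$, which gives (2.1). The right side of (2.1) tends to zero because $\mathcal H_K$ is dense in $L^2_{\rho_X}$.

Combining this with a bound for the sample error answers the question.

**Theorem 2.** *Let $K$ be a Sobolev kernel of order $s<5/2$, and let $\int y^2d\rho<\infty$. With probability one, the following holds for $\rho_X$-almost every $x$:*
$$\lim_{m\to\infty}f_{\mathbf z,\lambda_m}(x)=f_\rho(x)\quad\text{for every sequence }\lambda_m\to0\text{ with }\lambda_m\ge\frac{(\log m)^4}{m}.\tag{2.2}$$

Since (2.2) covers all such sequences at once, $\lambda_m$ may depend on the data and on $x$.

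**Theorem 3.** *Let $K$ be a Sobolev kernel of any order, and let $\int y^2d\rho<\infty$. With probability one, (2.2) holds almost everywhere with respect to the absolutely continuous part of $\rho_X$.*

**Remark.** The remaining case, a singular marginal with $s\ge5/2$, is not settled here. The restriction on $s$ enters through Lemma 4, and we do not know whether it is necessary.

The difficulty in Theorem 1 comes from mass concentrated near curves and surfaces. There $f_\lambda$ can have a huge gradient, fitted from data far away. We show that $f_\lambda$ is, up to square summable errors, a martingale plus a gradient term. The gradient term is treated by testing the equation for $f_\lambda$ against a nonlinear function of the earlier gradients. That function is constructed next.

## 3. A Doob Inequality for Vector-Valued Paths

Pathwise proofs of Doob's scalar inequality are given in [1]. The vector statement we need is related to the matrix weighted Carleson embedding theorem of Culiuc and Treil [5]. Cancellation matters in that setting, since the corresponding convex body maximal operator is unbounded [12].

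The new feature below is the stability property (3.3), which lets the construction act on Sobolev functions. The recursion (3.4) is the Widrow–Hoff rule, and (3.6) is its standard loss bound [3].

For a matrix $V$ write $V[\xi]=\xi^TV\xi$.

**Lemma 1.** *For each $d\ge0$ there is a constant $\Gamma=\Gamma_d\ge1$ with the following property. Let $H$ be a real Hilbert space. To every sequence $(b_k,\theta_k)_{k\ge0}$ in $\mathbb R^d\times H$ with $|\theta_k|\le1$ one can assign vectors $h_k\in\mathbb R^d$ and positive semidefinite matrices $V_k$, depending only on the terms of index at most $k$, such that for all $k$, $\xi\in\mathbb R^d$ and $t\in H$,*
$$\sum_{i\le k}(h_i\cdot\xi)\big(b_i\cdot\xi-\langle\theta_i,t\rangle\big)\ge\sum_{i\le k}V_i[\xi]-\Gamma|t|^2,\tag{3.1}$$
$$(b_k\cdot\xi)^2\le\Gamma\sum_{i\le k}V_i[\xi],\qquad(h_k\cdot\xi)^2\le\Gamma V_k[\xi],\qquad|h_k|\le\Gamma|b_k|.\tag{3.2}$$
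*Moreover, if a second sequence is marked by tildes, then*
$$|h_k-\tilde h_k|\le\sum_{i\le k}\Gamma^{k-i+1}d_i,\qquad d_i:=|b_i-\tilde b_i|+(|b_i|+|\tilde b_i|)|\theta_i-\tilde\theta_i|.\tag{3.3}$$

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Constants depend only on $d$, and superscripts denote coordinates. Put $A=2\sqrt d$ and $B=8A+4$. In Steps 1–3 we consider only sequences with $|b_k|\le A|b_k^1|$ for all $k$.

*Step 1: the first coordinate.* Start from $r_{-1}=0$ and the zero map $w_{-1}:H\to\mathbb R^d$. Define
$$\gamma_k=\Big(1-\frac{2Br_{k-1}}{|b_k^1|}\Big)_+,\qquad v_k=\gamma_k(b_k-w_{k-1}\theta_k),$$
$$w_k=w_{k-1}+\gamma_kv_k\langle\theta_k,\cdot\rangle,\qquad r_k^2=r_{k-1}^2+(v_k^1)^2,\tag{3.4}$$
with $\gamma_k=0$ if $b_k=0$. We claim that
$$\|w_k\|\le Br_k,\qquad|b_k^1|\le4Br_k,\qquad|v_k|\le(2A+1)|v_k^1|\le C|b_k|.\tag{3.5}$$

Assume $\|w_{k-1}\|\le Br_{k-1}$. If $\gamma_k=0$, the claim is clear. If $\gamma_k>0$, then $|w_{k-1}\theta_k|\le|b_k^1|/2$, so
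$$\tfrac12\gamma_k|b_k^1|\le|v_k^1|\le\tfrac32|b_k^1|,\qquad|v_k|\le(A+\tfrac12)\gamma_k|b_k^1|.$$
Hence $r_k+r_{k-1}\le2|b_k^1|$ and $r_k-r_{k-1}\ge\gamma_k^2|b_k^1|/8$. This gives $\|w_k-w_{k-1}\|\le B(r_k-r_{k-1})$. Finally, if $|b_k^1|>4Br_{k-1}$, then $\gamma_k\ge1/2$ and $r_k\ge|b_k^1|/4$. So (3.5) holds.

Let $a_i=w_i^T\xi-t$, so that $a_i=a_{i-1}+\gamma_i(v_i\cdot\xi)\theta_i$. Then
$$\begin{aligned}2\gamma_i(v_i\cdot\xi)(b_i\cdot\xi-\langle\theta_i,t\rangle)&=2(v_i\cdot\xi)^2+2\gamma_i(v_i\cdot\xi)\langle\theta_i,a_{i-1}\rangle\\&\ge(v_i\cdot\xi)^2+|a_i|^2-|a_{i-1}|^2.\end{aligned}$$
Summing over $i$,
$$2\sum_{i\le k}\gamma_i(v_i\cdot\xi)(b_i\cdot\xi-\langle\theta_i,t\rangle)\ge\sum_{i\le k}(v_i\cdot\xi)^2-|t|^2.\tag{3.6}$$

*Step 2: elimination.* Let $F_k:\ell^2\to\mathbb R^d$ have columns $v_0,\dots,v_k,0,\dots$, and let $z_k$ be its first row. Then $|z_k|=r_k$ and $\|F_k\|_{HS}\le(2A+1)r_k$. Put
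$$\beta_k=\frac{b_k^1z_k}{r_k^2},\qquad b_k'=b_k-F_k\beta_k,\qquad\theta_k'=\frac{(\theta_k,\beta_k)}{5B}\in H\oplus\ell^2,$$
with $\beta_k=0$ if $r_k=0$. By (3.5) we have $|\beta_k|\le4B$, $|\theta_k'|\le1$ and $|b_k'|\le C|b_k|$.

The first coordinate of $b_k'$ is zero. So the induction hypothesis applies to $(b_k',\theta_k')$ and gives $h_k'$ and $V_k'$. For $t'=5B(t,-F_k^T\xi)$ and $i\le k$,
$$b_i'\cdot\xi-\langle\theta_i',t'\rangle=b_i\cdot\xi-\langle\theta_i,t\rangle .$$
Therefore, with $C'=25B^2\Gamma_{d-1}$,
$$\sum_{i\le k}(h_i'\cdot\xi)(b_i\cdot\xi-\langle\theta_i,t\rangle)\ge\sum_{i\le k}V_i'[\xi]-C'|t|^2-C'\sum_{i\le k}(v_i\cdot\xi)^2.$$
Set $h_k=h_k'+2(C'+1)\gamma_kv_k$ and $V_k=V_k'+v_kv_k^T$. Adding $C'+1$ times (3.6) gives (3.1). The bounds (3.2) follow from the induction hypothesis, (3.5), and $b_k\cdot\xi=b_k'\cdot\xi+\langle\beta_k,F_k^T\xi\rangle$.

*Step 3: stability.* Let $\sigma_k=\|w_k-\tilde w_k\|+\|F_k-\tilde F_k\|_{HS}$, which dominates $|r_k-\tilde r_k|$. We use the elementary inequality
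$$(a+\tilde a)|q-\tilde q|\le2|aq-\tilde a\tilde q|+(|q|+|\tilde q|)|a-\tilde a|,\qquad a,\tilde a\ge0.\tag{3.7}$$
Since $|b_k^1|\gamma_k=(|b_k^1|-2Br_{k-1})_+$, it gives
$$(|b_k|+|\tilde b_k|)|\gamma_k-\tilde\gamma_k|\le C(d_k+\sigma_{k-1}).$$

If $\gamma_k=\tilde\gamma_k=0$, then $v_k=\tilde v_k=0$. Otherwise, by symmetry, suppose $\gamma_k>0$. Then $\|w_{k-1}\|\le|b_k|$, so
$$|\gamma_kw_{k-1}\theta_k-\tilde\gamma_k\tilde w_{k-1}\tilde\theta_k|\le|b_k||\gamma_k\theta_k-\tilde\gamma_k\tilde\theta_k|+\sigma_{k-1}.$$
Thus $|v_k-\tilde v_k|\le C(d_k+\sigma_{k-1})$. Because $|v_k|\le C|b_k|$, the same bound holds for the differences of $\gamma_kv_k$ and of $\gamma_kv_k\langle\theta_k,\cdot\rangle$. Hence $\sigma_k\le C(d_k+\sigma_{k-1})$, and so $\sigma_k\le\sum_{i\le k}C^{k-i+1}d_i$.

Next, $r_k\beta_k=b_k^1z_k/|z_k|$ with $|b_k^1|\le4B|z_k|$. It follows that $|r_k\beta_k-\tilde r_k\tilde\beta_k|\le C(d_k+\sigma_k)$. By (3.7), the same bound holds for $(r_k+\tilde r_k)|\beta_k-\tilde\beta_k|$. Since $\|F_k\|+|b_k'|\le Cr_k$, the primed sequences satisfy $d_k'\le C(d_k+\sigma_k)$. Inserting this in (3.3) for $h_k'$ gives (3.3) for $h_k$, with a larger constant.

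*Step 4: general sequences.* Choose a partition of unity $\eta_1,\dots,\eta_d$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero and Lipschitz on the sphere, with $\eta_e(b)=0$ unless $|b|\le A|b^e|$. Put $\eta_e(0)=0$. Then
$$(|b|+|\tilde b|)|\eta_e(b)-\eta_e(\tilde b)|\le C|b-\tilde b|.\tag{3.8}$$
Apply Steps 1–3, with coordinate $e$ in place of the first, to $(\eta_e(b_k)b_k,\eta_e(b_k)\theta_k)$. Call the outputs $h_{k,e}$ and $V_{k,e}$, and set
$$h_k=\sum_e\eta_e(b_k)h_{k,e},\qquad V_k=\sum_eV_{k,e}.$$
Summing over $e$ gives (3.1) and (3.2). Property (3.3) follows from (3.8) and $|h_{k,e}|\le C|b_k|$. ∎

## 4. Local Estimates on a Tree of Splines

Fix $f\in L^2_{\rho_X}$ and $0<\vartheta\le1/2$. For $k\ge0$ put
$$\lambda_k=\vartheta^k,\qquad u_k=A_{\lambda_k}f,\qquad\psi_k=f-u_k .$$
Extend $u_k$ to $\mathbb R^n$ with $\|u_k\|_{H^s}\le C\|u_k\|_K$. In this section and the next, constants may depend on $X$, $K$ and $\vartheta$, but not on $\rho_X$ or $f$. The equation defining $u_k$ reads
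$$\int\psi_kG\,d\rho_X=\lambda_k\langle u_k,G\rangle_K,\qquad G\in\mathcal H_K.\tag{4.1}$$

**Lemma 2.** *We have*
$$\sum_k\lambda_k\|u_k\|_K^2+\sum_k\Big\|\sup_{\lambda_{k+1}\le\lambda\le\lambda_k}|A_\lambda f-u_k|\Big\|_\rho^2\le C\|f\|_\rho^2 .$$

**Proof.** Let $\chi(t)=t/(1+t)^2$. Then $\lambda\|A_\lambda f\|_K^2=\langle\chi(L_K/\lambda)f,f\rangle_\rho$, and $\sum_k\chi(t/\lambda_k)\le C$. This bounds the first sum.

Also $\lambda\partial_\lambda A_\lambda f=-\chi(L_K/\lambda)f$. By the Cauchy–Schwarz inequality, the second sum is at most $\log(1/\vartheta)\int_0^\infty\|\chi(L_K/\lambda)f\|_\rho^2\,d\lambda/\lambda$. The integral is at most $\|f\|_\rho^2/6$. ∎

Let $D=\max\{2,\lfloor s\rfloor\}$, and let $\varphi$ be the tensor product cardinal B-spline of order $D+3$. An index $I=(j,a)$, with $a\in\mathbb Z^n$, has level $j\ge0$, scale $\ell_I=2^{-j}$, and function $\varphi_I(x)=\varphi(2^jx-a)$, supported on a cube $\square_I$.

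We add one index $o$ of level $-1$, with $\ell_o=2$. Its function $\varphi_o$ is the sum of the functions of level $0$ whose cubes meet $X$, and $\square_o$ is a cube containing those cubes. Thus $\varphi_o=1$ on $X$. The refinement equation for B-splines gives
$$\varphi_I=\sum_{I'}a_{II'}\varphi_{I'},\qquad a_{II'}\ge0,\qquad\sum_Ia_{II'}\le1,\tag{4.2}$$
where $I'$ runs over boundedly many indices of the next level, all with $\square_{I'}\subset\square_I$.

Write $\|\cdot\|_I$ for the supremum norm on $\square_I$. Let $e_d(u,I)$ be the distance, in this norm, from $u$ to the polynomials of degree at most $d$. The next facts are standard; see [16].

**Lemma 3.** *For $u\in H^s(\mathbb R^n)$ and finitely many polynomials $P_I$ of degree at most $D$,*
$$\sum_I\ell_I^{n-2s}e_D(u,I)^2\le C\|u\|_{H^s}^2,\qquad\Big\|\sum_I\varphi_IP_I\Big\|_{H^s}^2\le C\sum_I\ell_I^{n-2s}\|P_I\|_I^2 .$$

**Proof.** Let $u^{(i)}$ be the Littlewood–Paley pieces of $u$. By Taylor's formula and the Bernstein and Plancherel–Pólya inequalities, level $j$ of the first sum for $u^{(i)}$ is at most
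$$C\min\{2^{-2(D+1-s)(j-i)},\,2^{-(2s-n)(i-j)}\}\,2^{2si}\|u^{(i)}\|_{L^2}^2 .$$
Young's inequality for sequences gives the first bound.

For the second, let $G_j$ be the sum over level $j$, and let $\alpha_j^2=\sum\ell_I^n\|P_I\|_I^2$ over that level. Then $\|G_j\|_{L^2}+2^{-j(D+1)}\|G_j\|_{H^{D+1}}\le C\alpha_j$. So $\|G_j^{(i)}\|_{L^2}\le C\min\{1,2^{-(D+1)(i-j)}\}\alpha_j$, and Young's inequality applies again. ∎

We now turn the overlapping splines into a martingale. A **node** is a chain $Q=(o,I_0,\dots,I_j)$ of indices of consecutive levels, with weight $a_Q=a_{oI_0}a_{I_0I_1}\cdots a_{I_{j-1}I_j}$. The root is $o$, with $a_o=1$. A node inherits its level and $\ell_Q$, $\square_Q$, $\varphi_Q$ from its last index. Its parent $\hat Q$ is obtained by deleting that index. By (4.2),
$$\sum\{a_{Q'}:Q'\text{ extends }Q\text{ and ends in }I\}\le a_Q\qquad\text{for every }Q\text{ and }I.\tag{4.3}$$

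Draw $x$ from $\rho_X$, and then draw an infinite branch that passes through $Q$ with probability $a_Q\varphi_Q(x)$. This is consistent by (4.2). Identify $Q$ with the event that the branch passes through it. Let $p_Q$ be its probability, discard the nodes with $p_Q=0$, and write
$$E_Q=E[\,\cdot\mid Q],\qquad\Delta_Q=E_Q-E_{\hat Q},\qquad c_Q=a_Q\ell_Q^{n-2s}.$$

On $Q$ we have $x\in\square_Q$, so the branch determines $x$. The sum of $c_{Q'}$ over the children of $Q$ is at most $Cc_Q$. Conditioning on $x$, and using (4.1), Lemma 3, (4.3) and the Cauchy–Schwarz inequality, we obtain
$$\Big|E\Big[\psi_k(x)\sum_Q1_QP_Q(x)\Big]\Big|\le C\lambda_k\|u_k\|_K\Big(\sum_Qc_Q\|P_Q\|_Q^2\Big)^{1/2}\tag{4.4}$$
for every finite family of affine functions $P_Q$.

Let $\mathcal T_k$ be the set of nodes $Q$ such that $p_Q>\lambda_kc_Q$ holds for $Q$ and all its ancestors. This is a stopping rule of Birman–Solomyak type [2]. The trees $\mathcal T_k$ are finite, contain $o$, and increase with $k$. Put
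$$\varepsilon_k^2=\lambda_k\|u_k\|_K^2+\lambda_k\sum_{o\ne Q\in\mathcal T_k}c_Q(\Delta_Qf)^2 .$$
For each $Q$, the sum of $\lambda_kc_Q$ over those $k$ with $Q\in\mathcal T_k$ is at most $2p_Q$. Also $\sum_Qp_Q(\Delta_Qf)^2\le\|f\|_\rho^2$. With Lemma 2, this gives
$$\sum_k\varepsilon_k^2\le C\|f\|_\rho^2 .\tag{4.5}$$

The next lemma says that affine approximation suffices on $\mathcal T_k$.

**Lemma 4.** *If $s<5/2$, then*
$$\lambda_k\sum_{Q\in\mathcal T_k}c_Q\big\{(E_Q\psi_k)^2+e_1(u_k,Q)^2\big\}\le C\varepsilon_k^2 .$$

**Proof.** Apply (4.4) to the constants $P_Q=(c_Q/p_Q)E_Q\psi_k$, $Q\in\mathcal T_k$. Since $c_Q/p_Q<1/\lambda_k$, we get $\sum_{\mathcal T_k}c_Q(E_Q\psi_k)^2\le C\|u_k\|_K^2$.

For the second term, note that $D=2$. Write $u=u_k$ and $e_Q=e_2(u,Q)$. By Lemma 3 and (4.3), $\sum c_Qe_Q^2\le C\|u\|_K^2$. Let $P_Q$ now be a best quadratic approximation to $u$ on $\square_Q$, and put $H_Q=\ell_Q^2\|\nabla^2P_Q\|$. Since $e_1(u,Q)\le e_Q+CH_Q$, it suffices to bound $\sum_{\mathcal T_k}c_QH_Q^2$.

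Fix an integer $N$ and a node $Q\in\mathcal T_k$ other than $o$. Let $Q'$ run over the nodes of $\mathcal T_k$ lying $N$ generations below $Q$. Since $\|P_{Q'}-P_Q\|_{Q'}\le2e_Q$,
$$H_{Q'}\le4^{-N}H_Q+Ce_Q .$$
Put $P=P_Q-E_Qu$, and call $Q'$ *flat* if $|E_{Q'}P|<4^{-N}H_Q$. If $Q'$ is not flat, then
$$4^{-N}H_Q\le e_Q+|E_{Q'}u-E_Qu| .$$

If $Q'$ is flat, then $H_Q>0$ and $\square_{Q'}$ contains a point $x$ with $|P(x)|\le4^{-N}H_Q$. Let $v$ be a unit vector with $|\partial_v^2P|=H_Q/\ell_Q^2$. The quadratic $t\mapsto P(x+tv)$ then has a complex root of modulus at most $\sqrt2\,2^{-N}\ell_Q$. The real part of this root gives a zero of $P$ or of $\partial_vP$. So $\square_{Q'}$ lies within distance $C2^{-N}\ell_Q$ of the zero set of the nonzero cubic $P\,\partial_vP$.

By [17], the part of this neighborhood inside $\square_Q$ has volume at most $C2^{-N}\ell_Q^n$. Hence the flat nodes end in at most $C2^{N(n-1)}$ different indices. By (4.3),
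$$\sum_{Q'\text{ flat}}c_{Q'}\le C2^{N(n-1)}2^{N(2s-n)}c_Q .$$

Combining the two cases,
$$\sum_{Q'}c_{Q'}H_{Q'}^2\le C2^{N(2s-5)}c_QH_Q^2+C_N\Big(c_Qe_Q^2+\sum_Sc_S(\Delta_Su)^2\Big).$$
Here $S$ runs over the nodes of $\mathcal T_k$ lying $1$ to $N$ generations below $Q$, and the first constant does not depend on $N$.

Since $s<5/2$, we may fix $N$ with $C2^{N(2s-5)}\le1/2$. Sum over $Q$ and absorb the first term on the right. The nodes of level less than $N$ contribute at most $C\|u\|_\infty^2\le C\|u\|_K^2$. Thus
$$\sum_{Q\in\mathcal T_k}c_QH_Q^2\le C\|u\|_K^2+C\sum_{o\ne S\in\mathcal T_k}c_S(\Delta_Su)^2 .$$
Finally, $\Delta_Su=\Delta_Sf-E_S\psi_k+E_{\hat S}\psi_k$. The bound for the first term completes the proof. ∎

## 5. Estimates for the Regularization Path

Assume $s<5/2$ until the end of the proof of Theorem 1. Let $Q_k$ be the last node of the random branch that belongs to $\mathcal T_k$, and put
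$$g_k=x-E_{Q_k}x,\qquad\xi_Q=\Delta_Qx\in\mathbb R^n .$$

A **$k$-field** is a map $h$ from the nodes to $\mathbb R^n$ with $h(Q)=h(\hat Q)$ for $Q\notin\mathcal T_k$. Its energy is
$$\mathcal D(h)=|h(o)|^2+\sum_{Q\ne o}c_Q\ell_Q^2|h(Q)-h(\hat Q)|^2 .$$

Let $b_k$ be the $k$-field whose value at $Q\in\mathcal T_k$ is the gradient of a best affine approximation to $u_k$ on $\square_Q$. For $Q\in\mathcal T_k$,
$$|u_k(x)-E_Qu_k-b_k(Q)\cdot(x-E_Qx)|\le2e_1(u_k,Q),\qquad x\in\square_Q.\tag{5.1}$$
If also $Q\neq o$, then $\ell_Q|b_k(Q)-b_k(\hat Q)|\le Ce_1(u_k,\hat Q)$, while $|b_k(o)|\le C\|u_k\|_K$.

The event $Q_k=Q$ is the union of the children $S$ of $Q$ with $p_S\le\lambda_kc_S$. It therefore has probability at most $C\lambda_kc_Q$. Lemma 4 and (5.1) now give
$$\lambda_k\mathcal D(b_k)\le C\varepsilon_k^2,\tag{5.2}$$
$$u_k(x)=E_{Q_k}f+b_k(Q_k)\cdot g_k+\delta_k,\qquad E\delta_k^2\le C\varepsilon_k^2 .\tag{5.3}$$

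Define $\omega_k(Q)=p_Q$ for $Q\notin\mathcal T_k$, and $\omega_k(Q)=\lambda_kc_Q$ for $Q\in\mathcal T_k$. These weights are at most $p_Q$ and are nonincreasing in $k$. The next lemma says that $b_k$ nearly satisfies the normal equations of a least square problem with weights $\omega_k$.

**Lemma 5.** *For a $k$-field $h$, put $W_k(h)=\sum_{Q\ne o}\omega_k(Q)(h(\hat Q)\cdot\xi_Q)^2$. Then*
$$\Big|\sum_{Q\ne o}\omega_k(Q)\,\big(h(\hat Q)\cdot\xi_Q\big)\big(b_k(\hat Q)\cdot\xi_Q-\Delta_Qf\big)\Big|\le C\varepsilon_k\big(\lambda_k\mathcal D(h)+W_k(h)\big)^{1/2}.$$

**Proof.** For $Q\in\mathcal T_k$, averaging (5.1) for $\hat Q$ over $Q$ gives
$$|b_k(\hat Q)\cdot\xi_Q-\Delta_Qf|\le2e_1(u_k,\hat Q)+|E_Q\psi_k|+|E_{\hat Q}\psi_k| .$$
By Lemma 4, these nodes contribute at most $C\varepsilon_kW_k(h)^{1/2}$.

For the other nodes, put $U=h(Q_k)\cdot g_k$. Condition on the first node of the branch outside $\mathcal T_k$, and expand in martingale differences. This shows that $EU^2\le W_k(h)$, and that the sum over $Q\notin\mathcal T_k$ equals
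$$-E\big[U\,(f-E_{Q_k}f-b_k(Q_k)\cdot g_k)\big]=-E[U(\psi_k+\delta_k)] .$$
The term with $\delta_k$ is bounded by (5.3).

For the term with $\psi_k$, telescope along the branch. We get $U=\sum_{Q\in\mathcal T_k}1_QP_Q(x)$, where $P_o(x)=h(o)\cdot(x-E_ox)$ and
$$P_Q(x)=(h(Q)-h(\hat Q))\cdot(x-E_Qx)-h(\hat Q)\cdot\xi_Q,\qquad Q\ne o.$$
Then $\lambda_k\sum c_Q\|P_Q\|_Q^2\le C(\lambda_k\mathcal D(h)+W_k(h))$, and (4.4) gives the required bound. ∎

**Proof of Theorem 1.** Let $\Gamma$ be the constant of Lemma 1 for $d=n$, and take $\vartheta=(2\Gamma)^{-2}$. At each node $Q$, apply Lemma 1 to the sequence $(b_k(Q))_k$, with $H=\mathbb R$ and $\theta_k=1$. Call the outputs $h_k(Q)$ and $V_k(Q)$.

The trees increase with $k$, so $h_k$ is a $k$-field, and $V_k(Q)=V_k(\hat Q)$ for $Q\notin\mathcal T_k$. By (3.2), (3.3) and Minkowski's inequality,
$$(\lambda_k\mathcal D(h_k))^{1/2}\le\Gamma\sum_{i\le k}2^{-(k-i)}(\lambda_i\mathcal D(b_i))^{1/2}.$$
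With (5.2) and (4.5), this gives $\sum_k\lambda_k\mathcal D(h_k)\le C\|f\|_\rho^2$.

Fix $J$, and consider
$$\Sigma=\sum_{k\le J}\sum_{Q\ne o}\omega_k(Q)\,V_k(\hat Q)[\xi_Q].$$
This is finite, because each $V_k$ takes finitely many values and $\sum p_Q|\xi_Q|^2<\infty$.

Use (3.1) at the node $\hat Q$, with $\xi=\xi_Q$ and $t=\Delta_Qf$. Since $\omega_k(Q)$ is nonincreasing and at most $p_Q$, summation by parts in $k$ yields
$$\Sigma\le\Gamma\|f\|_\rho^2+\sum_{k\le J}\sum_{Q\ne o}\omega_k(Q)\big(h_k(\hat Q)\cdot\xi_Q\big)\big(b_k(\hat Q)\cdot\xi_Q-\Delta_Qf\big).$$
By (3.2), $\sum_{k\le J}W_k(h_k)\le\Gamma\Sigma$. So Lemma 5 and (4.5) give
$$\Sigma\le\Gamma\|f\|_\rho^2+C\|f\|_\rho(\|f\|_\rho^2+\Sigma)^{1/2},$$
and hence $\Sigma\le C\|f\|_\rho^2$.

We can now bound the gradient term in (5.3). For $k\ge i$ we have $V_i(Q_k)=V_i(Q_i)$. By (3.2),
$$\max_{k\le J}(b_k(Q_k)\cdot g_k)^2\le\Gamma\sum_{i\le J}\sup_{k\ge i}V_i(Q_i)[g_k].$$
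Condition on the first node $S$ of the branch outside $\mathcal T_i$. On $S$ the matrix $V_i(Q_i)$ is constant. Each $g_k$ with $k\ge i$ equals either $g_i$, or $g_i-E_Qg_i$ for a node $Q$ of the branch at or below $S$. Doob's inequality for $V_i(Q_i)^{1/2}g_i$ therefore gives
$$E\sup_{k\ge i}V_i(Q_i)[g_k]\le9\,E\,V_i(Q_i)[g_i]=9\sum_{Q\notin\mathcal T_i}p_QV_i(\hat Q)[\xi_Q].$$
Thus $E\max_{k\le J}(b_k(Q_k)\cdot g_k)^2\le9\Gamma\Sigma\le C\|f\|_\rho^2$, uniformly in $J$.

The other two terms in (5.3) are controlled by Doob's inequality and by (4.5). Hence $\|\sup_k|u_k|\|_\rho\le C\|f\|_\rho$. Lemma 2 extends this to all $\lambda\le1$. For $\lambda\ge1$ we have $\|A_\lambda f\|_\infty\le\kappa\|f\|_\rho$. ∎

Where $\rho_X$ has a positive density, local polynomial fits are stable, and a direct argument works for every order.

**Proposition 1.** *For a Sobolev kernel of any order, $A_\lambda f\to f$ as $\lambda\to0$, almost everywhere with respect to the absolutely continuous part of $\rho_X$.*

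**Proof.** Take $\vartheta=2^{-2s}$. For $I$ of level $k$, let $R_I$ be the maximum of $\ell_I^{-n}\int\psi_k\varphi_Iq\,d\rho_X$ over polynomials $q$ of degree at most $D$ with $\|q\|_I=1$. Let $q_I$ be a maximizer.

Use (4.1) with $G=\sum R_Iq_I\varphi_I$, summed over level $k$, together with Lemma 3. We get
$$\sum_{I\text{ of level }k}\ell_I^n\{R_I^2+e_D(u_k,I)^2\}\le C\lambda_k\|u_k\|_K^2 .$$
The right side is summable in $k$. For each $x$ and $k$, choose $I$ of level $k$ with $x\in\square_I$. Then $R_I+e_D(u_k,I)\to0$ for Lebesgue almost every $x$.

Let $w$ be the density of the absolutely continuous part of $\rho_X$. By Lebesgue's differentiation theorem, for almost every $x$ the measures $\rho_X-w(x)\,dt$ and $f\rho_X-f(x)w(x)\,dt$ have total variation $o(\ell_I^n)$ on $\square_I$.

Fix a point $x$ with these properties and with $w(x)>0$. Let $P$ be a best approximation of degree at most $D$ to $u_k$ on $\square_I$. Write $P-f(x)=aq$ with $a\ge0$ and $\|q\|_I=1$. There is a constant $c>0$ such that, for large $k$,
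$$c\,w(x)\,a\le\ell_I^{-n}\int(P-f(x))\,q\varphi_I\,d\rho_X\le Cw(x)e_D(u_k,I)+R_I+o(1).$$
So $a\to0$, and $u_k(x)\to f(x)$. Lemma 2 covers the intermediate values of $\lambda$. ∎

## 6. Pointwise Analysis of the Sample Error

Put $\alpha_m=(\log m)^4/m$.

**Proposition 2.** *Let $K$ be any Mercer kernel, and let $\int y^2d\rho<\infty$. With probability one, for $\rho_X$-almost every $x$,*
$$\lim_{m\to\infty}\ \sup_{\alpha_m\le\lambda\le1}|f_{\mathbf z,\lambda}(x)-f_\lambda(x)|=0 .$$

**Proof.** Here constants depend on $\kappa$ and $\int y^2d\rho$. Regard $L_K$ as an operator on $\mathcal H_K$, which we may assume is nonzero. Let $L_m=\frac1m\sum_{i\le m}\langle\cdot,K_{x_i}\rangle_KK_{x_i}$.

By [13, Lemma 3.6], if $9\kappa^2N^{-1}\log(N/\delta)\le t\le\|L_K\|$, then $L_K+tI\le2(L_N+tI)$ with confidence $1-\delta$. For $N=2^j$, let $\Omega_N$ be this event with $t=\alpha_{2N}$. Taking $\delta=1/N$, we see that almost surely $\Omega_N$ occurs for all large $j$.

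Fix a large $j$, a number $\tau\in[\alpha_{2N},1]$, and a complex $\lambda$ with $|\lambda-\tau|\le\tau/2$. The functions $f_\lambda$ and
$$f_m:=(L_m+\lambda I)^{-1}\frac1m\sum_{i\le m}y_iK_{x_i}$$
are holomorphic in $\lambda$, and $f_m=f_{\mathbf z,\lambda}$ for real $\lambda$. Write $\|h\|_\pm=\|(L_K+\tau I)^{\pm1/2}h\|_K$.

For $N\le m\le2N$ we have $L_m\ge L_N/2$. So on $\Omega_N$ we have $\operatorname{Re}\langle(L_m+\lambda I)h,h\rangle_K\ge\|h\|_+^2/8$. It follows that, for every $h$,
$$\|f_m-h\|_+\le\frac8N\Big\|\sum_{i\le m}\zeta_i(h)\Big\|_-,\qquad\zeta_i(h):=(y_i-h(x_i))K_{x_i}-\lambda h .\tag{6.1}$$

For fixed $h$, the mean of $\zeta_i(h)$ is $(L_K+\lambda I)(f_\lambda-h)$. Its variance in the norm $\|\cdot\|_-$ is at most $\kappa^2\tau^{-1}\int|y-h(x)|^2d\rho$. Take $h=f_\lambda$, as in [14], and note that $\|f_\lambda\|_\rho\le\|f_\rho\|_\rho$. This gives
$$E\,1_{\Omega_N}\|f_m-f_\lambda\|_+^2\le\frac C{N\tau}.\tag{6.2}$$

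Now let $N\le m<m'\le2N$, and use (6.1) for $m'$ with $h=f_m$. The first $m$ terms sum to zero, and the remaining samples are independent of $f_m$ and $\Omega_N$. By (6.2) and $N\tau\ge1$,
$$E\,1_{\Omega_N}\|f_{m'}-f_m\|_\rho^2\le\frac C{N^2}\Big(\frac{m'-m}\tau+\frac{(m'-m)^2}{N\tau}\Big)\le\frac{C(m'-m)}{N^2\tau}.$$

Each $f_m-f_N$ is a sum of increments over dyadic intervals, with at most one interval of each of $j+1$ lengths. For each length, the expected squared norms of all the increments add up to at most $C/(N\tau)$. Hence
$$E\,1_{\Omega_N}\int\max_{N\le m\le2N}|f_m-f_\lambda|^2d\rho_X\le\frac{Cj^2}{N\tau}.$$

By Cauchy's formula on the circle $|\lambda-\tau|=\tau/2$, the same bound holds with a supremum over $\lambda\in[3\tau/4,\tau]$ inside the integral. Summing over the powers $\tau$ of $3/4$ in $[\alpha_{2N},1]$ gives at most $Cj^2/(N\alpha_{2N})\le C/j^2$. This is summable in $j$, and the proposition follows from Fubini's theorem. ∎

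**Proof of Theorems 2 and 3.** Combine Proposition 2 with Corollary 1 and with Proposition 1, respectively. ∎

## 7. Application to Classification Algorithms

Let $y\in\{1,-1\}$, so that the Bayes rule is $\operatorname{sgn}(f_\rho)$. Following [14], let
$$T(L)=\rho_X\{x:|f_\rho(x)|\le L\}$$
be the Tsybakov function. The estimates in [14] bound the set on which a single classifier differs from the Bayes rule. We can now bound the set on which the whole regularization path ever does so.

**Corollary 2.** *Let $K$ be a Sobolev kernel of order $s<5/2$, and let $\rho$ be any distribution on $X\times\{1,-1\}$.*

(1) *For $\lambda>0$ and $0<L\le1$,*
$$\rho_X\{x:\operatorname{sgn}f_\mu(x)\ne\operatorname{sgn}f_\rho(x)\text{ for some }\mu\le\lambda\}\le T(L)+\frac{(1+C_K)^2\|f_\lambda-f_\rho\|_\rho^2}{L^2}.$$

(2) *Let $\lambda_m$ be as in (2.2). With probability one, almost every $x$ with $f_\rho(x)\ne0$ receives its Bayes label from $\operatorname{sgn}(f_{\mathbf z,\lambda_m})$ for all but finitely many $m$.*

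**Proof.** A wrong sign at a point with $|f_\rho(x)|>L$ forces $|f_\mu(x)-f_\rho(x)|>L$. So (1) follows from (2.1) and Markov's inequality. Statement (2) follows from Theorem 2. ∎

**Examples.**

(1) For $K(x,t)=e^{-|x-t|}$, Theorems 1 and 2 and Corollary 2 hold in dimensions $n\le3$.

(2) The Matérn kernel with parameter $\nu$ has order $\nu+n/2$. The same results hold for $\nu<3/2$ in the plane and for $\nu<1$ in $\mathbb R^3$. In both dimensions this includes $H^2$, the smoothness class of thin plate splines.

(3) For every Matérn kernel in every dimension, Theorem 3 gives (2.2) almost everywhere whenever $\rho_X$ has a density. The density need not be bounded above or below.
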